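# A MULTIDIRECTIONAL MEAN VALUE EQUALITY FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a continuous convex function on a Banach space, $A$ a compact convex set and $B$ a closed bounded convex set. We prove that some subgradient $p$ of $f$, taken at a point of the convex hull of $A\cup B$, satisfies $\inf_B p-\sup_A p=\inf_B f-\sup_A f$. Under a qualification condition this extends to lower semicontinuous convex functions, with the uniform infimum of $f$ on $B$. In dimension at least two, and unless $A\cup B$ is a single point, we characterize the pairs $(A,B)$ of this kind for which the equality holds for every lower semicontinuous convex function bounded on $A\cup B$. For the remaining pairs, the error term cannot be removed even from the known inequality.

**Key words:** *convex function, multidirectional mean value theorem, Darboux property, parametric variational principle*

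**Mathematics Subject Classification:** *49J52, 46N10, 26B25*

## 1 Introduction

The mean value theorem for a continuous convex function on a segment is an equality, see Wegge [15] and Lebourg [13]. Its multidirectional counterpart, due to Clarke and Ledyaev [4], replaces the end points by convex sets and is an inequality. Versions for lower semicontinuous functions can be found in [2, 5, 10, 11]. For convex functions, Hamamdjiev and Zlateva [12, Theorem 1.1(b)] proved the following. Let $A$ and $B$ be closed, bounded and convex, with $A$ compact. Let $f$ be lower semicontinuous, convex, bounded below, and bounded on $B$. Then for all $\varepsilon,\delta>0$ there are $z\in[A,B]+\delta\mathbb B$ and $p\in\partial f(z)$ with

$$\inf_B p-\sup_A p\ \ge\ \underline{\inf}_B f-\sup_A f-\varepsilon. \tag{1.1}$$

Here $[A,B]$ is the convex hull of $A\cup B$, and $\underline{\inf}_B f:=\lim_{\gamma\downarrow0}\inf_{B+\gamma\mathbb B}f$ is the uniform infimum.

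We ask whether convexity restores the Lagrange form of the theorem. Can (1.1) be made an equality, with $\varepsilon=\delta=0$? The answer is our main result.

**Theorem 1.1.** *Let $X$ be a Banach space and let $A,B\subset X$ be non-empty, closed, bounded and convex, with $A$ compact. Let $f:X\to\mathbb R\cup\{+\infty\}$ be a lower semicontinuous convex function such that $\sup_A f$ and $\underline{\inf}_B f$ are finite. Assume that*

$$\mathbb R_+\Big(\operatorname{dom}f-\tfrac12(a+B)\Big)=X,\qquad\forall a\in A. \tag{Q}$$

*Then there are $z\in[A,B]$ and $p\in\partial f(z)$ such that*

$$\inf_B p-\sup_A p=\underline{\inf}_B f-\sup_A f. \tag{1.2}$$

*If $f$ is finite and continuous at some point of $B$, then (Q) holds automatically and $\underline{\inf}_B f=\inf_B f$.*

Condition (Q) is of Attouch–Brezis type [1]. Behind the theorem is an intermediate value property, which we also prove in the following form.

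**Theorem 1.2.** *Let $X$, $A$, $B$ be as in Theorem 1.1 and let $f:X\to\mathbb R$ be continuous and convex. Let $C$ be a convex set containing $x+\tau B$ for some $x\in X$ and $\tau>0$, for instance $C=[A,B]$. Then*

$$\Big\{\inf_B p-\sup_A p:\ p\in\partial f(z),\ z\in C\Big\}$$

*is an interval.*

Our last theorem shows that the geometric condition supplied by (Q) is exactly the right one. It also shows that if $\varepsilon$ can be removed from (1.1) for all functions, then so can $\delta$, and equality can be achieved.

**Theorem 1.3.** *Let $X$, $A$, $B$ be as in Theorem 1.1 and let $\delta>0$. Assume that $\dim X\ge2$ and that $A\cup B$ has more than one point. The following are equivalent.*

(i) *For every lower semicontinuous convex $f$ that is bounded on $A\cup B$, there are $z\in[A,B]$ and $p\in\partial f(z)$ satisfying (1.2).*

(ii) *For every such $f$ that is also bounded below on $X$, there are $z\in[A,B]+\delta\mathbb B$ and $p\in\partial f(z)$ satisfying (1.1) with $\varepsilon=0$.*

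(iii) *$\operatorname{span}(B-a)+\mathbb R_+(A-a)=X$ for every $a\in A$.*

In finite dimensions, (iii) says that no supporting hyperplane of $A$ contains $B$.

For a Lipschitz function on $\mathbb R^n$, equality (1.2) follows at once from [4], [13] and the connectedness of $\partial f([A,B])$. This argument breaks down when $B$ is not compact. The function $p\mapsto\inf_B p$ is then norm continuous but in general only weak\* upper semicontinuous, while $\partial f([A,B])$ need not be norm connected (Example 5.2). The connectedness theorems of Veselý [14] and De Bernardi [6] concern the whole subdifferential, and they need additional hypotheses for its range. The closest exact statement that we know for non-compact $B$ is [11, Theorem 1.1]. It is an inequality for a directional derivative, with $A$ a point, and its subdifferential consequence again carries both errors.

Our method is to write the mean value point as an infinite convex combination involving points $b_k\in B$, and to apply a parametric variational principle to the whole sequence $(b_k)$. This produces a weak\* connected family of subgradients on which $\langle p,b_k\rangle\to\inf_B p$ uniformly. As in [12], Hausdorff approximations reduce the problem to Lipschitz functions.

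Section 2 collects the tools. Theorems 1.1 and 1.2 are proved in Section 3, and Theorem 1.3 in Section 4. The examples in Section 5 show the role of the compactness of $A$ and the convexity of $f$.

## 2 Preliminaries and Notations

All spaces are real, $\mathbb B$ is the closed unit ball of $X$, and $\mathbb R_+=[0,\infty)$. We put

$$G(p):=\inf_B p-\sup_A p=\inf\{\langle p,b-a\rangle:\ a\in A,\ b\in B\},\qquad p\in X^*.$$

This function is norm continuous. When $A$ is compact, $p\mapsto\sup_A p$ is weak\* continuous on bounded sets.

Let $f$ be proper, lower semicontinuous and convex. We write $\mathcal L$ for the set of continuous affine functions $\ell\le f$, and $\ell'\in X^*$ for the linear part of $\ell$. Recall that $f=\sup\mathcal L$. The Hausdorff approximations of $f$ are

$$f_n(x):=\inf_{y\in X}\{f(y)+n\|x-y\|\}.$$

For large $n$, the function $f_n$ is finite, convex and $n$-Lipschitz. Moreover, $\ell\le f_n\le f$ whenever $\ell\in\mathcal L$ and $\|\ell'\|\le n$.

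The next two lemmas are standard. We include their short proofs.

**Lemma 2.1.** *If $p\in\partial f_n(z)$ and $\|p\|<n$, then $p\in\partial f(z)$.*

*Proof.* Take $y_j$ with $f(y_j)+n\|z-y_j\|\to f_n(z)$. Since

$$f(y_j)\ge f_n(y_j)\ge f_n(z)-\|p\|\,\|z-y_j\|,$$

we get $y_j\to z$ and $f(y_j)\to f_n(z)$. Lower semicontinuity gives $f(z)=f_n(z)$. The claim follows because $f\ge f_n$. □

**Lemma 2.2.** *If $m:=\underline{\inf}_B f$ is finite, then $m=\sup_{\ell\in\mathcal L}\inf_B\ell$. If $f$ is finite and continuous at some $b_0\in B$, then $m=\inf_B f$.*

*Proof.* Each $\ell\in\mathcal L$ is Lipschitz, so $\inf_B\ell\le m$. Given $\mu<m$, choose $\gamma>0$ such that $f>\mu$ on $U:=B+\gamma\operatorname{int}\mathbb B$. Separate $U\times(-\infty,\mu)$ from the epigraph of $f$. The separating hyperplane is not vertical, since $\operatorname{dom}f$ meets the open set $U$. It is therefore the graph of some $\ell\in\mathcal L$ with $\ell\ge\mu$ on $B$.

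Now let $f\le M$ on $b_0+\rho\mathbb B$, where $\rho>0$, and let $\theta\in(0,1)$. If $b\in B$ and $\|x-b\|\le\theta\rho$, then

$$(1-\theta)b+\theta b_0\in(1-\theta)x+\theta(b_0+\rho\mathbb B).$$

Hence $\inf_B f\le(1-\theta)f(x)+\theta M$, and so $\inf_B f\le(1-\theta)m+\theta M$. Let $\theta\downarrow0$. □

We also need a parametric form of Ekeland's principle [8]. It is a simple case of the principles developed in [7, 9, 14], and the proof is the iteration of Borwein and Preiss [3].

**Lemma 2.3.** *Let $D$ be a non-empty, closed, bounded and convex subset of a Banach space. Let $F:[0,1]\times D\to\mathbb R$ be such that each $F(u,\cdot)$ is bounded, continuous and convex, and $u\mapsto F(u,\cdot)$ is continuous for the supremum norm. Then there is a continuous map $\bar\beta:[0,1]\to D$ with*

$$F(u,\bar\beta(u))\le F(u,\beta)+\|\beta-\bar\beta(u)\|,\qquad\forall u\in[0,1],\ \forall\beta\in D.$$

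*Proof.* For every $\alpha>0$, such a function admits a continuous path of $\alpha$-minimizers. Indeed, choose $\alpha/3$-minimizers at the nodes of a sufficiently fine partition of $[0,1]$, interpolate linearly, and use convexity.

Put $F_0:=F$. Given $F_{j-1}$, let $\gamma_j$ be a continuous path of $4^{-j}$-minimizers of $F_{j-1}$, and put

$$F_j(u,\beta):=F_{j-1}(u,\beta)+2^{-j}\|\beta-\gamma_j(u)\|.$$

Each $F_j$ satisfies the hypotheses of the lemma. Fix $u$, omit it from the notation, and write $\mu_j:=\inf_D F_j$. Then $\mu_j\le F_j(\gamma_j)\le\mu_{j-1}+4^{-j}$. Consequently,

$$\mu_{j-1}+2^{-j}\|\gamma_{j+1}-\gamma_j\|\le F_j(\gamma_{j+1})\le\mu_{j-1}+2\cdot4^{-j}.$$

Thus $(\gamma_j)$ converges uniformly to a continuous map $\bar\beta$. Since $F_{j-1}-F$ is $1$-Lipschitz in $\beta$, we have

$$F(\gamma_j)\le F(\beta)+\|\beta-\gamma_j\|+4^{-j},\qquad\forall\beta\in D.$$

It remains to let $j\to\infty$. □

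## 3 Proofs of Theorems 1.1 and 1.2

Throughout this section, $A$ and $B$ are as in Theorem 1.1. Let $g:X\to\mathbb R$ be convex and Lipschitz. For $y\in X$, $t\in(0,1]$ and $\eta>0$, denote by $N_\eta(y,t)$ the set of all pairs $(z,p)$ such that $p\in\partial g(z)$ and

$$z=(1-t)y+tb\quad\text{for some }b\in B\text{ with }\langle p,b\rangle\le\inf_B p+\eta.$$

The following proposition is the key step. Although $\eta$ is positive, its conclusion is exact.

**Proposition 3.1.** *Let $u\mapsto(y_u,t_u)$ be a continuous map from $[0,1]$ to $X\times(0,1]$, and let $\lambda\in\mathbb R$. Assume that $G(p)\le\lambda$ for all $(z,p)\in N_\eta(y_0,t_0)$, and that $G(p)\ge\lambda$ for all $(z,p)\in N_\eta(y_1,t_1)$. Then $G(p)=\lambda$ for some $u\in[0,1]$ and some $(z,p)\in N_\eta(y_u,t_u)$.*

*Proof.* Put $d:=1+\operatorname{diam}B$. Let $E$ be the Banach space of sequences $\beta=(b_k)_{k\ge1}$ in $X$ for which

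$$\|\beta\|:=\frac\eta d\sum_{k=1}^\infty\frac{2^{-k}}k\|b_k\|<\infty.$$

The set $D:=B^{\mathbb N}$ is closed, bounded and convex in $E$. The formula $S\beta:=\sum_k2^{-k}b_k$ defines an affine map $S:D\to B$. It is continuous on $D$, because $B$ is bounded and convergence in $E$ implies coordinatewise convergence.

Apply Lemma 2.3 to

$$F(u,\beta):=\frac1{t_u}\,g\big((1-t_u)y_u+t_uS\beta\big).$$

We obtain a continuous map $\bar\beta(u)=(b_k(u))_k$. Each $b_k(\cdot)$ is continuous, and so is

$$z(u):=(1-t_u)y_u+t_uS\bar\beta(u).$$

Define

$$\Sigma:=\Big\{(u,p):\ p\in\partial g(z(u)),\ \ \langle p,b_k(u)\rangle\le\langle p,b\rangle+\frac\eta k\ \ \forall b\in B,\ \forall k\ge1\Big\}.$$

We first check that every fibre of $\Sigma$ over $[0,1]$ is non-empty. Fix $u$. The set

$$\Big\{\big((1-t_u)y_u+t_uS\beta,\ r\big):\ \beta\in D,\ r\le g(z(u))-t_u\|\beta-\bar\beta(u)\|\Big\}$$

is convex and contains $(z(u),g(z(u)))$. By the choice of $\bar\beta$, it misses the interior of the epigraph of $g$. Separating the two sets gives $p\in\partial g(z(u))$ such that

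$$\langle p,S\beta-S\bar\beta(u)\rangle\ge-\|\beta-\bar\beta(u)\|,\qquad\forall\beta\in D.$$

Take for $\beta$ the sequence $\bar\beta(u)$ with its $k$-th term replaced by $b\in B$. This gives $\langle p,b-b_k(u)\rangle\ge-\eta/k$, so $(u,p)\in\Sigma$.

Give $X^*$ the weak\* topology. The subgradients of $g$ lie in a fixed ball, and the duality pairing is jointly continuous on the product of this ball with the normed space $X$. Hence $\Sigma$ is compact. Its fibres are non-empty and convex, so $\Sigma$ is connected. Indeed, a partition of $\Sigma$ into two non-empty compact sets would project onto such a partition of $[0,1]$.

On $\Sigma$ we have

$$0\le\langle p,b_k(u)\rangle-\inf_B p\le\frac\eta k. \tag{3.1}$$

Thus $(u,p)\mapsto\inf_B p$ is a uniform limit of continuous functions on $\Sigma$. As $A$ is compact, $(u,p)\mapsto G(p)$ is continuous on $\Sigma$.

Finally, summing (3.1) with the weights $2^{-k}$ shows that $(z(u),p)\in N_\eta(y_u,t_u)$ whenever $(u,p)\in\Sigma$. So $G\le\lambda$ on the fibre over $0$ and $G\ge\lambda$ on the fibre over $1$. By connectedness, $G$ takes the value $\lambda$ on $\Sigma$. □

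### Proof of Theorem 1.1

If $f$ is continuous at $b_0\in B\cap\operatorname{dom}f$, then $\frac12(a+b_0)$ is interior to $\operatorname{dom}f$ for each $a\in A$, which gives (Q). Together with Lemma 2.2, this proves the last assertion of the theorem.

Put $s:=\sup_A f$ and $m:=\underline{\inf}_B f$. For $\ell\in\mathcal L$, consider the two deficits

$$\Delta_A(\ell):=s-\sup_A\ell\ge0,\qquad\Delta_B(\ell):=m-\inf_B\ell\ge0.$$

They satisfy

$$G(\ell')=m-s+\Delta_A(\ell)-\Delta_B(\ell). \tag{3.2}$$

So we are looking for an affine minorant that touches $f$ on $[A,B]$ and has equal deficits.

**Claim.** *For every $M$, the set $\{\ell':\ \ell\in\mathcal L,\ \Delta_A(\ell)+\Delta_B(\ell)\le M\}$ is bounded.*

Suppose that $\ell_j\in\mathcal L$ satisfy this constraint and $\|\ell_j'\|\to\infty$. Let $a_j$ maximize $\ell_j$ on $A$. We may assume that $a_j\to a\in A$. Put $\theta_j:=1+\|\ell_j'\|\,\|a_j-a\|$, and note that $\|\ell_j'\|/\theta_j\to\infty$.

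By (Q), any $x\in X$ can be written as $x=\kappa\big(w-\frac12(a+b)\big)$ with $\kappa\ge0$, $w\in\operatorname{dom}f$ and $b\in B$. Then

$$\langle\ell_j',x\rangle=\kappa\Big(\ell_j(w)-\frac{\ell_j(a)+\ell_j(b)}2\Big)\le\kappa\Big(f(w)+\frac{M-s-m+\theta_j}2\Big).$$

Applying this to $x$ and $-x$, we see that $(\ell_j'/\theta_j)$ is pointwise bounded. This contradicts the uniform boundedness principle and proves the Claim.

Now let

$$2c:=\inf_{\ell\in\mathcal L}\big(\Delta_A(\ell)+\Delta_B(\ell)\big).$$

**Case 1.** $c=0$. Take $\ell_j\in\mathcal L$ with both deficits tending to $0$. We may assume that maximizers $a_j$ of $\ell_j$ on $A$ converge to some $a\in A$. By the Claim, $(\ell_j')$ is bounded. Hence $\ell_j(a)\to s$, and $(\ell_j')$ has a weak\* cluster point $p$.

The function $\ell:=s+\langle p,\cdot-a\rangle$ is a pointwise cluster point of $(\ell_j)$. Therefore $\ell\le f$, and $\ell\ge m$ on $B$. Since $\ell(a)=s\ge f(a)$, we have $p\in\partial f(a)$. Both deficits of $\ell$ vanish, so (1.2) holds with $z=a$.

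**Case 2.** $c>0$. By (3.2), every $\ell\in\mathcal L$ satisfies

$$\Delta_A(\ell)<c\ \Rightarrow\ G(\ell')<m-s,\qquad\quad\Delta_B(\ell)<c\ \Rightarrow\ G(\ell')>m-s. \tag{3.3}$$

Choose $a\in A$ and $\ell_0\in\mathcal L$ with $s-\ell_0(a)<c/4$. By Lemma 2.2, choose $\ell_1\in\mathcal L$ with $\Delta_B(\ell_1)<c/4$. For $\ell\in\mathcal L$ write $\alpha(\ell):=s-\ell(a)$, so that $\alpha(\ell)\ge\Delta_A(\ell)$. Put $\eta:=c/8$, and fix $\tau\in(0,1/2)$ with

$$\tau\max\{\Delta_B(\ell_0),\alpha(\ell_1)\}<c/8.$$

Let $R$ be a bound provided by the Claim for

$$M:=\big(\alpha(\ell_0)+\Delta_B(\ell_0)+\eta\big)/\tau.$$

Only now choose $n>\max\{R,\|\ell_0'\|,\|\ell_1'\|\}$, and consider the sets $N_\eta(a,t)$ for $g:=f_n$.

Let $t\in[\tau,1-\tau]$ and $(z,p)\in N_\eta(a,t)$. The function $\ell:=f_n(z)+\langle p,\cdot-z\rangle$ belongs to $\mathcal L$. For $i=0,1$ we have $f_n\ge\ell_i$, and hence

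$$(1-t)\ell(a)+t\inf_B\ell+\eta\ \ge\ \ell(z)\ \ge\ \ell_i(z)\ \ge\ (1-t)\ell_i(a)+t\inf_B\ell_i.$$

In terms of deficits, this reads

$$(1-t)\alpha(\ell)+t\Delta_B(\ell)\le(1-t)\alpha(\ell_i)+t\Delta_B(\ell_i)+\eta. \tag{3.4}$$

We use (3.4) three times.

- For $i=0$ and any $t\in[\tau,1-\tau]$, it gives $\Delta_A(\ell)+\Delta_B(\ell)\le M$. So $\|p\|\le R<n$, and $p\in\partial f(z)$ by Lemma 2.1.
- For $i=0$ and $t=\tau$, it gives $\Delta_A(\ell)\le\alpha(\ell)<c/4+c/2$. So $G(p)<m-s$ by (3.3).
- For $i=1$ and $t=1-\tau$, it gives $\Delta_B(\ell)<c/4+c/2$. So $G(p)>m-s$ by (3.3).

Apply Proposition 3.1 with $y_u:=a$, $t_u:=\tau+u(1-2\tau)$ and $\lambda:=m-s$. We obtain $t\in[\tau,1-\tau]$ and $(z,p)\in N_\eta(a,t)$ with $G(p)=m-s$. Since $z\in[a,B]$ and $p\in\partial f(z)$, the theorem is proved. □

### Proof of Theorem 1.2

Replacing $(A,B)$ by $(x+\tau A,x+\tau B)$ multiplies $G$ by $\tau$, so we may assume that $B\subset C$. Let $y_0,y_1\in C$ and $q_i\in\partial f(y_i)$ satisfy $G(q_0)<\lambda<G(q_1)$. We must show that $G$ takes the value $\lambda$ on $\partial f(C)$. The sets $\partial f(y_i)$ are convex and $G$ is norm continuous. We may therefore assume that

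$$G<\lambda\ \text{ on }\partial f(y_0),\qquad G>\lambda\ \text{ on }\partial f(y_1). \tag{3.5}$$

The subgradients of $f$ are bounded on some open neighbourhood $U$ of the compact segment $[y_0,y_1]$. For large $n$, the function $g:=f_n$ thus coincides with $f$ on $U$. For small $t>0$, all the sets $(1-t)y+tB$ with $y\in[y_0,y_1]$ lie in $U\cap C$.

Let $y\in\{y_0,y_1\}$, let $t_j\downarrow0$, and let $(z_j,p_j)\in N_{t_j}(y,t_j)$, with corresponding points $b_j\in B$. Along a subnet, $p_j$ converges weak\* to some $p\in\partial g(y)=\partial f(y)$. Monotonicity of $\partial g$ gives $\langle p_j-p,b_j-y\rangle\ge0$, whence

$$\inf_B p_j\ \ge\ \langle p_j,b_j\rangle-t_j\ \ge\ \inf_B p+\langle p_j-p,y\rangle-t_j.$$

Since the infimum over $B$ is also weak\* upper semicontinuous, $G(p_j)\to G(p)$ along the subnet.

By (3.5), it follows that for all sufficiently small $t>0$ we have $G<\lambda$ on $N_t(y_0,t)$ and $G>\lambda$ on $N_t(y_1,t)$. Proposition 3.1, applied with $y_u:=(1-u)y_0+uy_1$ and $t_u:=\eta:=t$, completes the proof. □

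## 4 Proof of Theorem 1.3

The implication (i)⇒(ii) is obvious.

**(iii)⇒(i).** By convexity, $[A,B]\subset\operatorname{dom}f$. Fix $a\in A$ and translate so that $a=0$. The convex cone $\mathbb R_+(\operatorname{dom}f-\frac12B)$ contains $A$, $B$ and $-B$. Indeed, for $a'\in A$ and $b\in B$ it contains the vectors

$$\tfrac12(a'+b)-\tfrac12b,\qquad b-\tfrac12b,\qquad 0-\tfrac12b.$$

By (iii) this cone is $X$. So (Q) holds and Theorem 1.1 applies.

**(ii)⇒(iii).** Suppose that (iii) fails at $a$, and translate so that $a=0$. Put

$$\Gamma:=A+[0,B]-[0,B].$$

This bounded convex set contains $A$, $B$ and $-B$, and $\mathbb R_+\Gamma\ne X$.

Its closure is not a neighbourhood of $0$. For if $\rho\mathbb B\subset\overline\Gamma$, successive approximation writes each $x\in\rho\mathbb B$ as $\sum_{j\ge0}2^{-j}x_j$ with $x_j\in\Gamma$. As $A$ and $[0,B]$ are closed, bounded and convex, this gives $x\in2\Gamma$, contrary to $\mathbb R_+\Gamma\ne X$.

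Next we find $d\neq0$ in the closure of $\mathbb R_+(B-A)$ such that

$$\Gamma_d:=\overline{\operatorname{conv}}\,(\Gamma\cup\{d,-d\})$$

is still not a neighbourhood of $0$.

- If $B\ne\{0\}$, take any non-zero $d\in B$. Then $\Gamma_d=\overline\Gamma$.
- If $B=\{0\}$ and $\dim X=\infty$, take any non-zero $d\in-A$. Then $\Gamma_d$ is compact.
- If $B=\{0\}$ and $2\le\dim X<\infty$, the cone $T:=\overline{\mathbb R_+A}$ is neither $\{0\}$ nor $X$. Since $X\setminus\{0\}$ is connected, $T$ has a boundary point $-d\ne0$. A hyperplane supporting $T$ at $-d$ passes through $0$ and has $\Gamma_d$ on one side.

By Baire's theorem there is $v\notin\mathbb R_+\Gamma_d$. Separating $v/k^2$ from $\Gamma_d$ and rescaling, we get $p_k\in X^*$ with

$$\langle p_k,v\rangle=k,\qquad\sup_{\Gamma_d}p_k\le\frac1k,\qquad k=1,2,\dots$$

Choose $e\in X^*$ with $\langle e,d\rangle=2$, put $L:=\sup_{A\cup B}|e|$, and define

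$$\ell_k(x):=\langle p_k,x\rangle-\frac{\langle e,x\rangle+1+L}k,\qquad h:=\sup_k\ell_k.$$

We have $\ell_k\le0$ on $A\cup B$, and $\ell_k\ge-2(1+L)/k$ on $B$. Thus $h$ is lower semicontinuous, convex and bounded on $A\cup B$, and

$$\underline{\inf}_B h-\sup_A h\ge0. \tag{4.1}$$

For every $\theta>0$ and every $k$,

$$\langle\ell_k',d-\theta^2v\rangle\le-\frac1k-\theta^2k+\theta^2|\langle e,v\rangle|\le-2\theta+\theta^2|\langle e,v\rangle|.$$

Hence $h(z+d-\theta^2v)\le h(z)-2\theta+\theta^2|\langle e,v\rangle|$ for every $z$. So any subgradient $p$ of $h$, at any point, satisfies

$$\langle p,d\rangle\le-2\theta+\theta^2\big(|\langle e,v\rangle|+\langle p,v\rangle\big).$$

Taking $\theta$ small gives $\langle p,d\rangle<0$. Since $d$ lies in the closure of $\mathbb R_+(B-A)$, it follows that $G(p)<0$. By (4.1), no subgradient of $h$ satisfies (1.1) with $\varepsilon=0$.

Finally, put $f:=\max\{h,\mu\}$, where the constant $\mu$ is smaller than the infimum of $\ell_1$ on $[A,B]+(\delta+1)\mathbb B$. Then $f$ is bounded below on $X$ and agrees with $h$ on that set. So $f$ violates (ii). □

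## 5 Examples

In both examples of [12, Section 4], $A$ is a point of $\operatorname{dom}f$ and $f$ is continuous at a point of $B$. Theorem 1.1 therefore gives equality there, with the ordinary infimum. The next two examples mark the limits of our results.

**Example 5.1.** *If $A$ is separable, closed, bounded and convex but not compact, then (1.2) fails for $B=\{0\}$ and some Lipschitz convex function.*

Let $Y$ be the closed span of $A$, and let $E_k$ be increasing finite-dimensional subspaces whose union is dense in $Y$. As $A$ is not compact, the numbers $\sup_{a\in A}\operatorname{dist}(a,E_k)$ are bounded away from $0$. So there is a bounded sequence $q_k\in X^*$ with

$$q_k|_{E_k}=0,\qquad\sup_A q_k=1-2^{-k}.$$

Put $f:=\max\{0,\sup_kq_k\}$. Then $f(0)=0$ and $\sup_A f=1$.

Since $f$ is sublinear, each of its subgradients $p$ satisfies $p\le f$. As $q_k\to0$ pointwise on $Y$, the set

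$$\Big\{\sum_k\lambda_kq_k|_Y:\ \lambda_k\ge0,\ \sum_k\lambda_k\le1\Big\}$$

is weak\* compact and convex, with support function $f|_Y$. It therefore contains $p|_Y$, and so $\sup_A p<1$. Thus

$$G(p)>-1=\inf_B f-\sup_A f$$

for every subgradient $p$ of $f$.

Hence, among separable sets $A$, the equality holds for all $B$ and all continuous convex $f$ exactly when $A$ is compact. Exchanging the two sets and replacing $f$ by $-f$ shows that convexity cannot be dropped either. The Clarke–Ledyaev inequality [4] is then strict for every Clarke subgradient of a Lipschitz function, although the set over which the supremum is taken is a point.

**Example 5.2.** Let $X:=\ell_1$, with unit vectors $e_k$, and put

$$P:=\{x\ge0:\ \|x\|\le1\},\qquad Z:=\Big\{x:\ \sum_k\max\{kx_k,-2^{-k}\}\le1\Big\}.$$

The set $Z$ is closed and convex, and $0\in Z$. It is stable under subtraction of non-negative vectors. So $f:=\operatorname{dist}(\cdot,Z)$ is convex and Lipschitz, and all its subgradients are non-negative.

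At points of $P\setminus Z$, such as $e_2$, every subgradient has norm one. If $x\in P\cap Z$, then

$$x\pm t(e_k/k-e_1)\in Z$$

for each $k$ and all small $t>0$. Any $p\in\partial f(x)$ thus satisfies $p_k=kp_1$ for all $k$, and so $p=0$. Consequently,

$$\{\|p\|:\ p\in\partial f(P)\}=\Big\{\sup_P p:\ p\in\partial f(P)\Big\}=\{0,1\}.$$

This has three consequences.

- With $A=\{0\}$ and $B=P$, Theorems 1.1 and 1.2 apply, although $\partial f([A,B])$ is not norm connected.
- With $A=C=P$ and $B=\{0\}$, the conclusion of Theorem 1.2 fails. So the compactness of $A$ cannot be omitted there.
- With $A=\{0\}$, $B=\mathbb B$ and $C=P$, it fails again. So the assumption that $C$ contains a homothetic copy of $B$ cannot be omitted.
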